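\documentclass[11pt,reqno]{amsart}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title[Recovering the Parisian rate from optimal dividends]{A note on recovering the Parisian rate from optimal impulse dividends in a spectrally negative L\'evy model}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In a spectrally negative L\'evy model with Parisian ruin at rate $p$ and a log-convex L\'evy tail, an $(a,b)$-strategy maximizes dividends for each fixed transaction cost. In this note, we ask whether the optimal levels, known for all costs, determine the model. At a single positive discount rate they never do. The models sharing these levels form an explicit one-parameter family which, for every rate in $[p,\infty]$ (classical ruin included), contains exactly one process, again with a log-convex tail. Two distinct positive discount rates always determine both the process and $p$. We also prove the optimality of $(a,b)$-strategies under a weaker condition, which allows the L\'evy measure to have atoms.
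\end{abstract}

\maketitle

\section{Introduction}

When each dividend payment carries a fixed cost $\beta$, a natural strategy is to wait until the cash reaches a level $b$ and then to bring it down to a level $a$. With classical ruin, such $(a,b)$-strategies were shown to be optimal for Brownian motion in \cite{JS}, and for a class of spectrally negative L\'evy processes in \cite{L09}; see also \cite{LR,APP}. Building on \cite{L09,R19}, Renaud \cite{R23} obtained the same conclusion for exponential Parisian ruin with rate $p$, provided the tail of the L\'evy measure is log-convex. Mata \cite{M} has since treated level-dependent bankruptcy rates under the same condition on the tail.

Together, the two ingredients of \cite{R23} suggest an inverse problem. The rate $p$ measures the patience of creditors, which is hard to observe directly. The cost $\beta$ provides data: as it varies, the optimal pair traces a curve $\beta\mapsto(a_\beta,b_\beta)$, whereas the singular problem produces a single barrier. Does this curve determine $p$ and the cash process? Does it at least reveal that ruin is Parisian? We have not found these questions in the literature.

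We show that, for a log-convex tail and a fixed positive discount rate, the answer to both is no, and we describe all the models that produce the curve. What the curve determines is a certain Cram\'er--Lundberg process, which we call the companion (Theorem~\ref{T:classification}). For every rate $r\in[p,\infty]$, where $r=\infty$ stands for classical ruin, exactly one process has the same optimal pairs at all costs. It also has the same value functions on $[0,\infty)$, and its L\'evy tail is again log-convex. When the original process has unbounded variation, no other rate is possible (Theorem~\ref{T:family}). A second positive discount rate removes the ambiguity (Theorem~\ref{T:two}).

The companion is also useful for the direct problem. For any L\'evy measure, $(a,b)$-strategies are optimal at all costs under Parisian ruin if and only if they are so for the companion under classical ruin (Theorem~\ref{T:reduction}). Moreover, it is enough for an exponential average of the tail to be log-convex (Theorem~\ref{T:optimal}). For Parisian ruin with positive discounting, this strictly weakens the condition on the tail in \cite{R23,M}.

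The idea behind the companion is the Wiener--Hopf embedding used for exit problems by Albrecher and Ivanovs \cite{AI}. Our main new tool is Lemma~\ref{L:logconvex}(ii), a preservation property for log-convexity that lies between results of de Bruijn and Erd\H{o}s \cite{BE} and of Shanthikumar \cite{S}.

\section{Problem formulation and an optimality criterion}

Let $X$ be a spectrally negative L\'evy process (SNLP) with respect to a filtration satisfying the usual conditions. Processes with monotone paths are excluded throughout. The Laplace exponent of $X$ is
\[
\psi(s)=\gamma s+\frac{\sigma^2}{2}s^2+\int_0^\infty\left(\ee^{-sz}-1+sz\ind_{(0,1]}(z)\right)\nu(\dd z),
\]
and its right inverse is $\Phi$. We write $\bar\nu(x)=\nu(x,\infty)$, and $\p_x$ for the law of $X$ started at $x$, with $\p=\p_0$. The Laplace transform of a function $f$ on $(0,\infty)$ is $\widehat f$. The zero function is regarded as log-convex.

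Fix a discount rate $q>0$. A \emph{model} is a pair $(X,p)$ with $p\in(0,\infty]$. An admissible strategy $\pi$ is a non-decreasing, left-continuous, adapted pure-jump process $L$ with $L_0=0$, whose jumps $\Delta L_t=L_{t+}-L_t$ satisfy $\Delta L_t\le U_t\vee0$, where $U=X-L$. Put
\[
D_t=\begin{cases}
\exp\left(-qt-p\int_0^t\ind_{\{U_u<0\}}\dd u\right)&\text{if $p<\infty$,}\\
\ee^{-qt}\ind_{\{U_u\ge0\text{ for all }u\le t\}}&\text{if $p=\infty$,}
\end{cases}
\]
and $D_\infty=0$. At cost $\beta>0$, the performance of $\pi$ is
\[
v_\pi(x)=\e_x\Big[\sum_{t\ge0}D_t\Delta L_t\Big]-\beta\,\e_x\Big[\sum_{t\ge0}D_t\ind_{\{\Delta L_t>0\}}\Big].
\]
For $p<\infty$, this is the criterion of \cite{R23} with the exponential clocks integrated out. The first expectation is finite because $L_t\le\sup_{u\le t}X_u\vee0$. As nothing is paid below zero, we only consider $x\ge0$. The value function is $v_\ast=\sup_\pi v_\pi$, and $\pi$ is \emph{optimal} if $v_\pi=v_\ast$ on $[0,\infty)$.

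Let $W^{(q)}$ be the $q$-scale function of $X$, which vanishes on $(-\infty,0)$ and has Laplace transform $1/(\psi-q)$. For $p<\infty$, set
\[
\theta=\Phi(p+q),\qquad c=\frac{p+q}{\theta},\qquad Tf(x)=\int_0^\infty\ee^{-\theta y}f(x+y)\,\dd y,
\]
so that the function $Z_{p,q}$ of \cite{R23} is $p\,TW^{(q)}$. The \emph{scale function of the model} is $S=Z_{p,q}/c$ if $p<\infty$, and $S=W^{(q)}$ if $p=\infty$. By the corresponding properties of $W^{(q)}$ (see \cite{KKR}), $S$ is strictly increasing and locally absolutely continuous on $[0,\infty)$, and
\begin{equation}\label{E:growth}
\ee^{-\Phi(q)x}S(x)\ \text{ is non-decreasing, with a finite positive limit as $x\to\infty$.}
\end{equation}
Let $\tau_b^+$ be the first passage time of $X$ above $b>0$. When no dividends are paid,
\begin{equation}\label{E:exit}
\e_x\big[D_{\tau_b^+}\big]=S(x)/S(b),\qquad x\le b;
\end{equation}
see \cite{KKR,AIZ}. For $a\ge0$ and $b>a+\beta$, the $(a,b)$-strategy has performance (see \cite{L09,R23})
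\begin{equation}\label{E:performance}
v_{a,b}(x)=\rho_\beta(a,b)\,S(x\wedge b)+(x-b)^+,\qquad\text{where }\ \rho_\beta(a,b)=\frac{b-a-\beta}{S(b)-S(a)}.
\end{equation}

By \eqref{E:growth}, we have
\begin{equation}\label{E:tight}
\rho_\beta(a,b)\le\frac{b}{(1-\ee^{-\Phi(q)\beta})S(b)}\longrightarrow0\qquad(b\to\infty).
\end{equation}
Hence $\rho_\beta$ attains a maximum $m(\beta)>0$. We call its maximizers \emph{best pairs}. The function $m$ is convex and strictly decreasing. Evaluating \eqref{E:performance} at some $x\in(0,\beta)$ shows that an optimal $(a,b)$-strategy must use a best pair. Also,
\begin{equation}\label{E:increments}
m(\beta)\big(S(y)-S(x)\big)\ge y-x-\beta,\qquad0\le x\le y,
\end{equation}
with equality at best pairs. Therefore, for a best pair $(a,b)$,
\begin{equation}\label{E:fit}
m(\beta)S'(x)=1\quad\text{at each $x\in\{a,b\}\setminus\{0\}$ where $S$ is differentiable.}
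\end{equation}

The following verification lemma is Loeffen's criterion \cite{L09}; see also \cite{M}. We give a short proof that avoids second derivatives, using the link between excessivity and concavity familiar from optimal stopping \cite{DK}.

\begin{lemma}\label{L:verification}
Suppose that $S\in C^1(0,\infty)$. If $(a,b)$ is a best pair and $S'$ is non-decreasing on $[b,\infty)$, then the $(a,b)$-strategy is optimal.
\end{lemma}
\begin{proof}
Define $v$ on $\mathbb R$ by the right-hand side of \eqref{E:performance}. By \eqref{E:increments}, we have $v(y)-v(x)\ge y-x-\beta$ for $0\le x\le y$. Moreover $v=F\circ S$, where $F(0)=0$, $F'=m(\beta)=1/S'(b)$ on $[0,S(b)]$, and $F'(S(x))=1/S'(x)$ for $x\ge b$. Thus $F$ is concave and increasing, so it is a countable infimum of functions $z\mapsto A+Bz$ with $A,B\ge0$.

Without dividends, $D_tS(X_t)$ is a non-negative local martingale, by \eqref{E:exit} and the Markov property, and $D_t$ is non-increasing. Hence $D_tv(X_t)$, an infimum of processes $AD_t+BD_tS(X_t)$, is a non-negative supermartingale.

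Now let $\pi$ satisfy $v_\pi(x)>-\infty$. The payments made while $D>0$ are then finite in number on bounded time intervals, so they occur at stopping times $t_1<t_2<\cdots$. Between payments, $D_tv(U_t)$ is a supermartingale, and at $t_i$ it drops by at least $D_{t_i}(\Delta L_{t_i}-\beta)$. Optional stopping gives
\[
v(x)\ge\e_x\Big[\sum_{i\le n}D_{t_i}(\Delta L_{t_i}-\beta)\Big],
\]
and the right-hand side tends to $v_\pi(x)$ by dominated convergence.
\end{proof}

At a fixed cost and with classical ruin, a necessary and sufficient condition of a different form is given in \cite{APP}. When all costs are considered together, Loeffen's criterion itself becomes necessary.

\begin{lemma}\label{L:converse}
Suppose that $S\in C^1(0,\infty)$ and that, for every $\beta>0$, some $(a,b)$-strategy is optimal. Then $S'$ is non-decreasing on $[b,\infty)$ for each of these optimal pairs.
\end{lemma}
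\begin{proof}
Let $B_\beta$ be the set of upper levels of the optimal $(a,b)$-strategies at cost $\beta$. By \eqref{E:fit}, $S'=1/m(\beta)$ on $B_\beta$, so these sets are pairwise disjoint.

If $(a_1,b_1)$ and $(a_2,b_2)$ are optimal at cost $\beta$ and $b_1<b_2$, then comparing the two expressions \eqref{E:performance} gives $m(\beta)S'=1$ on $[b_1,b_2]$. It follows that $v_{a_1,b}=v_{a_1,b_1}$ for all $b\in[b_1,b_2]$. Thus $B_\beta$ is an interval.

Next, let $(a_n,b_n)$ be optimal at cost $\beta_n$, where $\beta_n\to\beta>0$. By \eqref{E:tight}, a subsequence converges to a best pair at cost $\beta$. This pair is optimal, because each $v_\pi(x)$ is either affine in the cost or identically $-\infty$.

Consequently, $\bigcup_{\beta\in\Lambda}B_\beta$ is an interval whenever $\Lambda\subset(0,\infty)$ is one. Indeed, if it omitted a point $z$ while having points on both sides, then $\Lambda$ would split into two non-empty relatively closed sets, according to the side of $z$ on which $B_\beta$ lies.

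In particular, $\bigcup_{\beta'>\beta}B_{\beta'}$ is an interval. It is unbounded above, since $B_{\beta'}\subset(\beta',\infty)$, and it is disjoint from $B_\beta$, so it lies to the right of $B_\beta$. The sets $B_\beta$ therefore cover a half-line in increasing order. As $1/m$ is increasing, $S'$ is non-decreasing on this half-line.
\end{proof}

\section{A companion model with classical ruin}

Let $p<\infty$. Under $\p$, let $I=-\inf\{X_t\colon t\le\mathbf e_{p+q}\}$, where $\mathbf e_{p+q}$ is an independent exponential time with rate $p+q$. The Wiener--Hopf factorization \cite[Section 8.1]{K} gives
\begin{equation}\label{E:J}
J(s):=\frac1{\e[\ee^{-sI}]}=\frac{\psi(s)-p-q}{c(s-\theta)}=1+\frac sc\Big(\frac{\sigma^2}2+\widehat{T\bar\nu}(s)\Big).
\end{equation}
The last equality follows from $c=\psi(\theta)/\theta$ and
\[
\frac{\psi(s)}s-\frac{\psi(\theta)}\theta=\frac{\sigma^2}2(s-\theta)+\int_0^\infty(\ee^{-\theta z}-\ee^{-sz})\bar\nu(z)\,\dd z .
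\]

The \emph{companion} of $(X,p)$ is the Cram\'er--Lundberg process $Y$ with premium rate $c$, whose claims arrive at rate $p$ and are distributed as $I$. Its Laplace exponent is
\begin{equation}\label{E:Y}
\psi_Y(s)=cs-p\big(1-1/J(s)\big).
\end{equation}
Non-zero claims arrive at rate
\[
\eta=p\,\p(I>0)=p\big(1-1/J(\infty)\big)\in(0,p],
\]
and $\eta=p$ if and only if $X$ has unbounded variation. By convention, the companion of $(X,\infty)$ is $X$ itself.

The next lemma expresses the embedding of \cite{AI} in terms of scale functions.

\begin{lemma}\label{L:companion}
On $[0,\infty)$, the scale function of a model is the $q$-scale function of its companion.
\end{lemma}
\begin{proof}
Let $p<\infty$. By \eqref{E:J}, $\psi-q=p+c(s-\theta)J$, so that $\psi_Y-q=(\psi-q)/J$. For $s>\theta$,
\[
\widehat S(s)=\frac pc\,\frac{\widehat{W^{(q)}}(\theta)-\widehat{W^{(q)}}(s)}{s-\theta}=\frac{J(s)}{\psi(s)-q}=\frac1{\psi_Y(s)-q}.\qedhere
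\]
\end{proof}

\begin{theorem}\label{T:reduction}
Let $X$ be any SNLP and let $p<\infty$. There is an optimal $(a,b)$-strategy at every cost in $(X,p)$ if and only if there is one at every cost in $(Y,\infty)$. In that case, at each cost, the two models have the same optimal pairs and the same value function on $[0,\infty)$.
\end{theorem}
\begin{proof}
The two models have the same $S$ on $[0,\infty)$, and $S'=\theta S-pW^{(q)}/c$ is continuous on $(0,\infty)$. Apply Lemma~\ref{L:converse} in one model and Lemma~\ref{L:verification} in the other, and then use \eqref{E:performance}.
\end{proof}

We now turn to log-convexity. Let $\phi(s)=\delta s+s\widehat G(s)\not\equiv0$, where $\delta\ge0$ and $G\ge0$ is non-increasing and integrable near zero. This is the Laplace exponent of a subordinator $H$, sent to $+\infty$ at rate $G(\infty)$. For $\lambda>0$, the function $k(x)=\p(H_{\mathbf e_\lambda}>x)$, with $\mathbf e_\lambda$ an independent exponential time, satisfies
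\begin{equation}\label{E:k}
s\widehat k(s)=\frac{\phi(s)}{\lambda+\phi(s)}.
\end{equation}

\begin{lemma}\label{L:logconvex}
\leavevmode
\begin{enumerate}
\item[(i)] If $G$ is log-convex, then so is $k$.
\item[(ii)] If $G=Tf$ with $f$ non-increasing and log-convex, then $k\in C^1(0,\infty)$ and $\theta k-k'$ is log-convex.
\item[(iii)] If $f$ is bounded, non-increasing and log-convex, then $u=\sum_{n\ge1}f^{\ast n}$ is log-convex.
\end{enumerate}
\end{lemma}

Part (i) is Shanthikumar's theorem on geometric compounds \cite{S} (see also \cite{Y}), stated for subordinators. Part (iii) is the continuous form of a theorem of de Bruijn and Erd\H{o}s \cite{BE} (see also \cite{HF}). In part (ii), where $f=\theta G-G'$, the formal limits $\theta\to\infty$ and $\theta\to0$ correspond to these two results. We prove all three by a continuous version of the induction in \cite{BE}.

\begin{proof}
Call a function \emph{regular} if it is positive, non-increasing and smooth on $[0,\infty)$, and its logarithm has a strictly positive second derivative there. We first assume that $\delta=0$ and that the given function ($G$ in (i), $f$ in (ii) and (iii)) is regular.

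Write $\partial$ for differentiation, and note that $(\partial+\alpha)(f_1\ast f_2)=f_1(0)f_2+((\partial+\alpha)f_1)\ast f_2$. Fix $x\ge0$. For a smooth positive function $h$, put
\[
\alpha_h=-\frac{h'(x)}{h(x)},\qquad M_h(y)=-(\partial+\alpha_h)h(y)=h(y)\big[(\log h)'(x)-(\log h)'(y)\big].
\]
Then $M_h(x)=0$ and, for every constant $\alpha$,
\[
(\partial+\alpha_h)(\partial+\alpha)h(x)=h(x)(\log h)''(x).
\]
If $h$ is log-convex on $[0,x]$, then $M_h\ge0$ on $[0,x]$. If $h$ is regular, then in addition $M_h'(x)<0$, and $M_h'\le0$ on $[0,x]$, where $M_h$ is a product of two non-negative non-increasing functions.

In each case, we show that log-convexity of the function $h$ under study on $[0,x]$ implies $(\log h)''(x)>0$. The closed set $\{x\ge0\colon(\log h)''(x)\le0\}$ then has no smallest element, and so it is empty.

\smallskip
(i) Multiplying $G$ and $\lambda$ by the same constant, we may assume that $\lambda+G(0)=1$. With $g=-G'$, equation \eqref{E:k} reads $k=G+g\ast k$. Hence $k$ is smooth and positive, and $k(0)=1-\lambda$. Since $(\partial+\alpha_G)g=M_G'$,
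\[
(\partial+\alpha_G)k=-M_G+g(0)k+M_G'\ast k .
\]
Applying $\partial+\alpha_k$ at $x$ gives
\[
k(x)(\log k)''(x)=-\lambda M_G'(x)-(M_G'\ast M_k)(x)>0 .
\]

(ii) The function $G=Tf$ is smooth and non-increasing. The ratio $G/f$ has a positive derivative, since $z\mapsto f(z+y)/f(z)$ has one for every $y>0$. As $f/G=\theta-(\log G)'$, the function $G$ is regular, and $k$ is log-convex by (i). Keep the normalization used there and set $h=\theta k-k'>0$. From $k'=-g+k(0)g+g\ast k'$, we obtain
\[
h=f-k(0)g+g\ast h .
\]
Introduce $w=-(\partial+\alpha_f)g$ and $R=(\partial+\alpha_h)k$. Since $(\partial-\theta)g=f'$ and $(\partial-\theta)k=-h$,
\begin{equation}\label{E:wR}
(\partial-\theta)w=M_f',\qquad(\partial-\theta)R=M_h .
\end{equation}
Since $g=f-\theta G$, and since $h/k=\theta-(\log k)'$ is non-increasing,
\[
w(x)=\theta f(x)\,(G/f)'(x)\ge0,\qquad R(x)=h(x)\,(k/h)'(x)\ge0 .
\]
Now
\[
(\partial+\alpha_f)h=-M_f+k(0)w+g(0)h-w\ast h .
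\]
Apply $\partial+\alpha_h$ at $x$. Using \eqref{E:wR} and $R(0)=(\theta+\alpha_h)k(0)-h(0)$, we find
\[
h(x)(\log h)''(x)=-\lambda M_f'(x)+w(x)R(0)+\int_0^xw(x-y)M_h(y)\,\dd y .
\]
By the first identity in \eqref{E:wR}, $\ee^{-\theta y}w(y)$ is non-increasing on $[0,x]$, so $w(x-y)\ge\ee^{-\theta y}w(x)$. By the second, $R(0)+\int_0^x\ee^{-\theta y}M_h(y)\,\dd y=\ee^{-\theta x}R(x)$. As $M_h\ge0$ on $[0,x]$, we conclude that
\[
h(x)(\log h)''(x)\ge-\lambda M_f'(x)+\ee^{-\theta x}w(x)R(x)>0 .
\]

(iii) From $u=f+f\ast u$ we get $(\partial+\alpha_f)u=-M_f+f(0)u-M_f\ast u$, and hence
\[
u(x)(\log u)''(x)=-M_f'(x)+(M_f\ast M_u)(x)>0 .
\]

It remains to remove the extra assumptions. Let $\chi_n$ be a smooth probability density supported in $[1/n,2/n]$. For $f$ non-increasing and log-convex, put
\[
f^{[n]}(x)=\int f(x+y)\chi_n(y)\,\dd y+\frac1{n(1+x)} .
\]
Mixtures preserve log-convexity, and $(f_1+f_2)(\log(f_1+f_2))''\ge f_1(\log f_1)''+f_2(\log f_2)''$. Thus $f^{[n]}$ is regular, and it stays regular when a decreasing exponential is added. Also, $f^{[n]}\le f+1$ and $f^{[n]}\to f$ on $(0,\infty)$. Part (iii) follows by dominated convergence.

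For (i), take $G_n=G^{[n]}+\delta n\ee^{-nx}$. For (ii), take $G_n=T(f^{[n]}+\delta n^2\ee^{-nx})$. In both cases $s\widehat G_n(s)\to\phi(s)$, so the corresponding monotone functions $k_n$ converge to $k$ at its continuity points. Convex functions that converge on a dense subset of $(0,\infty)$ converge locally uniformly. Hence $k$ is log-convex, and $k_n'\to k'$ wherever $k$ is differentiable. In (ii), the same fact shows that $\theta k_n-k_n'$ converges locally uniformly to a log-convex function. Therefore $k\in C^1(0,\infty)$, and this limit is $\theta k-k'$.
\end{proof}

Consider the following condition on $(X,p)$, where $p<\infty$:
\begin{equation}\label{H}
x\mapsto\int_0^\infty\ee^{-\Phi(p+q)y}\big(q+\bar\nu(x+y)\big)\,\dd y\quad\text{is log-convex on $(0,\infty)$.}\tag{H}
\end{equation}
It holds whenever $T\bar\nu$ is log-convex, and in particular whenever $\bar\nu$ is.

\begin{theorem}\label{T:optimal}
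Under \eqref{H}, the function $S'$ is log-convex on $(0,\infty)$. For every $\beta>0$ there is a unique best pair $(a_\beta,b_\beta)$, and the corresponding strategy is optimal in both $(X,p)$ and $(Y,\infty)$.
\end{theorem}
\begin{proof}
By \eqref{E:J}, the function $\phi=cJ-p/\theta$ has the above form, with $\delta=\sigma^2/2$ and $G=T(q+\bar\nu)$. Take $\lambda=p/\theta$ in \eqref{E:k}. Then $s\widehat k=1-p/((p+q)J)$, and \eqref{E:Y} becomes $\psi_Y-q=cs(1-\theta\widehat k)$. By Lemma~\ref{L:companion},
\[
cS'=\sum_{n\ge1}(\theta k)^{\ast n},
\]
which is positive and log-convex by parts (i) and (iii) of Lemma~\ref{L:logconvex}.

Thus $S'$ extends to a continuous convex function on $[0,\infty)$, and it tends to infinity by \eqref{E:growth}. It attains its minimum $\xi_0>0$ on a compact interval $K$. For $\xi>\xi_0$, the set $\{S'\le\xi\}$ is an interval $[a,b]\supset K$, with $S'<\xi$ on $(a,b)$. The map
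\[
\xi\mapsto\beta=\int_0^\infty\big(1-S'(z)/\xi\big)^+\dd z
\]
is an increasing bijection from $(\xi_0,\infty)$ onto $(0,\infty)$. For $0\le x<y$, we have $\int_x^y(1-S'(z)/\xi)\,\dd z\le\beta$, with equality only if $(x,y)=(a,b)$. Hence $m(\beta)=1/\xi$ and $(a,b)$ is the only best pair. As $S'$ increases on $[b,\infty)$, Lemma~\ref{L:verification} applies in both models.
\end{proof}

\begin{remark}
Condition \eqref{H} allows atoms, so it is strictly weaker than the log-convexity of $\bar\nu$. Given $p,q,\theta>0$, let
\[
\bar\nu(x)=(\theta+2)\ee^{-2x}\ind_{\{x<1\}}+(\theta+1)\ee^{-1-x}\ind_{\{x\ge1\}},
\]
and let $X$ be the Cram\'er--Lundberg process with this tail and premium rate $1+(p+q)/\theta$. Then $\Phi(p+q)=\theta$, and $T\bar\nu(x)=\max(\ee^{-2x},\ee^{-1-x})$ is log-convex, although $\nu(\{1\})=\ee^{-2}$.
\end{remark}

\section{A family of indistinguishable models}

Let $(X,p)$ satisfy \eqref{H}. We say that a model $(\tilde X,r)$ is \emph{compatible} with $(X,p)$ if, for every $\beta>0$, the $(a_\beta,b_\beta)$-strategy of Theorem~\ref{T:optimal} is optimal in $(\tilde X,r)$ at cost $\beta$ and discount rate $q$. Nothing is assumed about the L\'evy measure of $\tilde X$. Objects attached to $(\tilde X,r)$ carry a tilde.

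For $r\in[\eta,\infty]$, define
\begin{equation}\label{E:psir}
\psi_r(s)=q+\frac{\psi(s)-q}{\frac pr+\left(1-\frac pr\right)J(s)},\qquad s\ge0 .
\end{equation}
The denominator is positive because $1-1/J(s)<\eta/p$. Note that $\psi_p=\psi$ and $\psi_\infty=\psi_Y$. For finite $r$, define $\theta_r$ and $J_r$ by
\begin{equation}\label{E:Jr}
\theta_r=\frac{r+q}c,\qquad r\big(1-1/J_r\big)=p\big(1-1/J\big).
\end{equation}
Substituting $\psi-q=p+c(s-\theta)J$ in \eqref{E:psir} gives
\begin{equation}\label{E:factor}
\psi_r(s)=r+q+c(s-\theta_r)J_r(s)=cs+c(s-\theta_r)\big(J_r(s)-1\big).
\end{equation}

The next two theorems answer the questions raised in the introduction.

\begin{theorem}\label{T:classification}
Let $(X,p)$ satisfy \eqref{H}, and let $(\tilde X,r)$ be any model. The following are equivalent:
\begin{enumerate}
\item[(a)] $(\tilde X,r)$ is compatible with $(X,p)$;
\item[(b)] the companions of the two models have the same law;
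\item[(c)] $r\ge\eta$ and $\tilde X$ has Laplace exponent $\psi_r$.
\end{enumerate}
In that case, the two models have the same value function on $[0,\infty)$ at every cost.
\end{theorem}
\begin{proof}
(a)$\Rightarrow$(b). The pair $(a_\beta,b_\beta)$ is best in both models. The convex function $m$ lies above the affine function $\beta'\mapsto\rho_{\beta'}(a_\beta,b_\beta)$ and touches it at $\beta$, and the same holds for $\tilde m$. Hence, for almost every $\beta$,
\[
\frac{m'(\beta)}{m(\beta)}=-\frac1{b_\beta-a_\beta-\beta}=\frac{\tilde m'(\beta)}{\tilde m(\beta)} .
\]
Thus $m=C\tilde m$ for a constant $C>0$.

Recall $K$ and $\xi_0$ from the proof of Theorem~\ref{T:optimal}. Every $x>0$ outside $K$ equals $a_\beta$ or $b_\beta$ for some $\beta$, as we see by taking $\xi=S'(x)$. By \eqref{E:fit}, $\tilde S'=CS'$ almost everywhere outside $K$. Letting $\beta\downarrow0$ in \eqref{E:increments} for $\tilde S$ gives $\tilde S'\ge C\xi_0=CS'$ almost everywhere on $K$. But $K\subset[a_\beta,b_\beta]$, and $m=C\tilde m$ means that
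\[
\tilde S(b_\beta)-\tilde S(a_\beta)=C\big(S(b_\beta)-S(a_\beta)\big).
\]
So $\tilde S'=CS'$ almost everywhere, and $\tilde S=CS+C_0$ on $[0,\infty)$ for a constant $C_0$.

Take Laplace transforms, use Lemma~\ref{L:companion} and clear denominators to get
\[
s\big(\psi_Y(s)-q\big)=Cs\big(\psi_{\tilde Y}(s)-q\big)+C_0\big(\psi_Y(s)-q\big)\big(\psi_{\tilde Y}(s)-q\big).
\]
This holds for large $s$, and so for all $s>0$ by analyticity. Letting $s\downarrow0$ gives $C_0q^2=0$, so $C_0=0$. Dividing by $s$ and letting $s\downarrow0$ again gives $C=1$. Hence $\psi_{\tilde Y}=\psi_Y$.

(b)$\Rightarrow$(a). By Lemma~\ref{L:companion}, $\tilde S=S$ on $[0,\infty)$, so Lemma~\ref{L:verification} applies to $(a_\beta,b_\beta)$ in the model $(\tilde X,r)$. The value functions then agree by \eqref{E:performance}.

(b)$\Leftrightarrow$(c). This is immediate for $r=\infty$, so let $r<\infty$. By \eqref{E:Y}, statement (b) means that $\tilde c=c$ and $r(1-1/\tilde J)=p(1-1/J)$. If it holds, letting $s\to\infty$ gives $r\ge\eta$. Then $\tilde\theta=\theta_r$ and $\tilde J=J_r$, so $\tilde\psi=\psi_r$ by \eqref{E:J} and \eqref{E:factor}. Conversely, if $\tilde\psi=\psi_r$, then \eqref{E:factor} shows that $\tilde\psi(\theta_r)=r+q$. Hence $\tilde\theta=\theta_r$, $\tilde c=c$ and $\tilde J=J_r$, which gives (b).
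\end{proof}

There is therefore at most one compatible process for each rate. It remains to see whether $\psi_r$ is actually a Laplace exponent. Let $\mathcal R$ be the set of rates $r\in(0,\infty]$ for which a compatible model exists.

\begin{theorem}\label{T:family}
Let $p<\infty$ and suppose that $\bar\nu$ is log-convex. For every $r\in(p,\infty]$, the function $\psi_r$ is the Laplace exponent of an SNLP of bounded variation whose L\'evy tail is log-convex. Consequently,
\[
[p,\infty]\subset\mathcal R\subset[\eta,\infty].
\]
If $X$ has unbounded variation, then $\mathcal R=[p,\infty]$. If $\bar\nu$ is completely monotone, then $\mathcal R=[\eta,\infty]$.
\end{theorem}
\begin{proof}
We use Lemma~\ref{L:logconvex} with $\phi=J-1$, for which $\delta=\sigma^2/(2c)$ and $G=T(\bar\nu/c)$ by \eqref{E:J}. For $\lambda=1$, we have $k(x)=\p(I>x)$. So the L\'evy tail $pk$ of $Y$ is log-convex by part (i), which settles the case $r=\infty$.

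For $p<r<\infty$, take $\lambda=r/(r-p)$. By \eqref{E:Jr} and \eqref{E:k},
\[
J_r-1=\frac p{r-p}\,\frac\phi{\lambda+\phi}=\frac p{r-p}\,s\widehat k .
\]
Insert this in \eqref{E:factor}, and use $s\widehat k=k(0+)+\widehat{k'}$ and $c(\theta_r-\theta)=r-p$. We obtain
\begin{equation}\label{E:tail}
\psi_r(s)=\Big(c+\frac{cp\,k(0+)}{r-p}\Big)s-s\int_0^\infty\ee^{-sx}\bar\nu_r(x)\,\dd x,\qquad
\bar\nu_r=pk+\frac{cp}{r-p}\,(\theta k-k').
\end{equation}
By parts (i) and (ii) of Lemma~\ref{L:logconvex}, $\bar\nu_r$ is positive and log-convex. It is integrable near zero because $k$ is bounded and monotone. Since $G(\infty)=0$, the convex function $k$ vanishes at infinity, and hence so does $\bar\nu_r$. Thus $\bar\nu_r$ is the tail of the L\'evy measure of a subordinator, and $\psi_r$ is the Laplace exponent of a positive drift minus this subordinator. The two inclusions now follow from Theorem~\ref{T:classification}. If $X$ has unbounded variation, then $\eta=p$.

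Finally, let $\bar\nu$ be completely monotone and let $\eta\le r<p$. Then $T\bar\nu$ is completely monotone, so $J$ is a complete Bernstein function. Recall that a non-zero function is a complete Bernstein function if and only if its reciprocal is a Stieltjes function \cite[Theorem 7.3]{SSV}. The function $1/J_r=1-p/r+(p/r)/J$ differs from a Stieltjes function by a constant, and its limit at infinity is $1-\eta/r\ge0$. So it is itself a Stieltjes function, and $J_r$ is a complete Bernstein function with $J_r(0)=1$. In other words, $c(J_r-1)$ is the Laplace exponent of a non-zero unkilled subordinator with a completely monotone L\'evy density.

By \cite[Theorem 1]{HK}, if $\phi_0$ is the Laplace exponent of an unkilled subordinator with a non-increasing L\'evy density and $\vartheta\ge0$, then $(s-\vartheta)\phi_0(s)$ is the Laplace exponent of an SNLP. Taking $\phi_0=c(J_r-1)$ and $\vartheta=\theta_r$, and adding the drift $c$, we obtain $\psi_r$ by \eqref{E:factor}. The paths are not monotone, because $\psi_r$ is not linear and $\psi_r(\theta_r)>0$.
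\end{proof}

\begin{remark}
For Brownian motion with drift, the function $k$ in \eqref{E:tail} is $\ee^{-\zeta x}$, where $\zeta=2cr/(\sigma^2(r-p))$. The compatible process at rate $r\in(p,\infty)$ is the Cram\'er--Lundberg process with premium rate $cr/(r-p)$, whose claims are exponential with parameter $\zeta$ and arrive at rate $p(r+q+c\zeta)/(r-p)$. So the optimal pairs do not even reveal whether the cash process has jumps.
\end{remark}

\begin{remark}
Compatible models share the same $\eta$, so a compatible process has unbounded variation exactly when $r=\eta$. Thus, under \eqref{H}, one discount rate does identify the model if the cash process is known in advance to have unbounded variation.
\end{remark}

Without such prior knowledge, a second discount rate is enough, and only large costs are needed at that rate.

\begin{theorem}\label{T:two}
Let $(X,p)$ satisfy \eqref{H}, and let $(\tilde X,r)$ be compatible with it at discount rate $q$. Let $q'>0$ with $q'\neq q$. Suppose that, at discount rate $q'$, the two models have a common optimal $(a,b)$-strategy for each cost in an unbounded set. Then $r=p$, and $\tilde X$ has the same law as $X$.
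\end{theorem}
\begin{proof}
Consider any model at discount rate $q'$, and write $\ell=b-a-\beta$. By \eqref{E:growth}, there is a constant $C>0$ such that, as $\beta\to\infty$,
\[
\rho_\beta(a,b)=C\ee^{-\Phi(q')\beta}\,\ell\,\ee^{-\Phi(q')(a+\ell)}\,(1+o(1)),
\]
uniformly in $a\ge0$ and $\ell>0$. Best pairs therefore satisfy $b-a-\beta\to1/\Phi(q')$.

It follows that $\tilde\Phi(q')=\Phi(q')=:s_0>0$. By Theorem~\ref{T:classification}, $\tilde\psi=\psi_r$, so $\psi_r(s_0)=\psi(s_0)=q'$. As $q'\ne q$, formula \eqref{E:psir} gives $(1-p/r)(J(s_0)-1)=0$. Since $J(s_0)>1$, we conclude that $r=p$ and $\tilde\psi=\psi$.
\end{proof}

\end{document}
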